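\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Gain and Phase Margins of Optimal Safety Filters under Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyu, Hong, Xie and Krstic showed that inverse optimal safety filters need not have the gain margin $[1/2,\infty)$ of optimal regulators. We prove that directly optimal filters do have it, as soon as white noise of known intensity, however small, acts in every control direction. The plant is control-affine with unconstrained inputs, the safe set is open, and the nominal controller is bounded on it. The filter has full information and minimizes the expected quadratic intervention, plus any nonnegative state cost, subject to almost-sure safety. Whenever this cost can be made finite, the optimal filter exists, and the overall control has gain margin $[1/2,\infty)$ and, for the identity weight, phase margin $60^\circ$. Disturbances of locally finite energy in the noisy channels cause no violation. No relative degree, boundary regularity or smooth value function is assumed. The threshold is sharp. For minimum intervention on a finite horizon with isotropic actuator noise only, scaling the intervention by $\sigma<1/2$ gives safety with probability exactly $p^{1-2\sigma}$, where $p$ is the safety probability without a filter. On a finite horizon with noise confined to the control directions, we also show that optimality is equivalent to a return-difference inequality. Finally, for controllable linear plants with affine nominal control and bounded convex constraints of relative degree at most two, the gain margin $(1/2,\infty)$ persists before the terminal time even if the noise is absent.
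\end{abstract}

\section{Introduction}

\subsection{Safety Filters}

A safety filter adds an override $v$ to a nominal control $u_0$, so that the overall control $u=u_0+v$ keeps the state in a safe set. The standard filter minimizes $|v|$ pointwise under a control barrier function (CBF) inequality \cite{ames}. Input-to-state safety (ISSf) bounds the violation caused by additive disturbances \cite{kol}. Actuator uncertainty is usually handled by putting a bound on it into the design \cite{seiler}. The stability margins of CBF filters are studied in \cite{mousavi}.

\subsection{Optimality and Margins}

In regulation, tolerance of actuator uncertainty is a consequence of optimality. Kalman \cite{kalman} characterized optimal linear regulators by a return-difference inequality, which implies the gain margin $[1/2,\infty)$ and a $60^\circ$ phase margin. These results extend to multivariable \cite{safonov}, nonlinear \cite{moylan,glad} and stochastic \cite{tsitsiklis} regulators. They concern stability, and their proofs use a Riccati equation or a differentiable value function.

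Krstic \cite{krstic} introduced inverse optimal safety filters, for which a cost is constructed from a given CBF. Lyu, Hong, Xie and Krstic \cite{lyu} asked whether their overall control has the classical margin. They obtained $[1/2,\infty)$, $[1,\infty)$ or $[1/2,1]$, according to how the drift and $u_0$ act along the boundary, and gave filters that tolerate no decrease, or no increase, of the gain. They recovered the full interval by a redesign that spends more control effort.

\subsection{Almost-Sure Safety}

For a noisy plant, one can ask directly for the least expected intervention that gives safety with probability one. In the basic case the answer is a Doob transform, as follows from the work of Fleming \cite{fleming} and F\"ollmer \cite{follmer}. Wang, Teter, Arcak and Halder \cite{wang} develop this controller for uniformly elliptic plants on Lipschitz domains. For elliptic problems on smooth domains, Lasry and Lions \cite{lasry} determined the blow-up of the value function at the boundary. In that regular setting, the effect of a gain error can be anticipated by comparing the distance to the boundary with a Bessel process. This comparison is not available for general underactuated plants or irregular safe sets.

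\subsection{Our Problem and Motivation}

The examples in \cite{lyu} leave two questions.
\begin{itemize}
\item Does optimality itself protect a hard constraint against actuator uncertainty, for a cost chosen by the user and without a redesign?
\item If so, what is the exact margin, and is there a robustness property that characterizes the optimal filters?
\end{itemize}
Without noise, the first answer is negative even for directly optimal filters (Example \ref{ex:det}). We show that it is positive for every nonzero level of input noise. To our knowledge, no such margin theorem has been given for general almost-sure constraints.

\subsection{Contributions}

\begin{itemize}
\item We prove a converse barrier theorem (Theorem \ref{thm:conv}). If the control directions are noisy and some causal filter is safe at finite expected cost, then the optimal filter has a barrier process. No CBF has to be supplied, and the safe set need not be attractive.
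\item Our main result is Theorem \ref{thm:margin}. Under the same assumptions, the optimal filter remains almost surely safe when the overall control passes through any finite-gain actuator with excess passivity $1/2$. Disturbances of locally finite energy may act in the noisy channels at the same time. The horizon may be infinite and the disturbances unmatched.
\item For minimum intervention on a finite horizon, we bound the safety probability at gains below $1/2$. The margin is exactly $[1/2,\infty)$ if the noise is confined to the control directions and a filter is needed at all (Theorem \ref{thm:sharp}). For isotropic actuator noise and identity weight, we find the exact safety probability and the law of the intervention energy (Theorem \ref{thm:law}).
\item On a finite horizon, optimal filters satisfy a return-difference inequality. When the noise is confined to the control directions, this inequality characterizes the safe filters that are optimal for some path cost (Theorem \ref{thm:kalman}).
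\item For controllable linear plants with affine $u_0$ and bounded convex constraints of relative degree at most two, the finite-horizon filter designed for noise gives the noise-free plant the gain margin $(1/2,\infty)$ on $[0,T)$ (Theorem \ref{thm:det}).
\end{itemize}

Our model differs from the deterministic one in \cite{lyu}, whose theorems are not special cases of ours. The inputs are unconstrained. Except in Theorem \ref{thm:det}, the noise has the intensity assumed in the design and enters after the uncertain actuator. The proofs use the weak formulation of Bene\v{s} \cite{benes} and the martingale method of Davis and Varaiya \cite{davis}.

\subsection{Notation}

We write $|z|_R^2=z^\T Rz$, $\|z\|_t^2=\int_0^t|z|^2ds$, $a\wedge b=\min\{a,b\}$ and $0\cdot\infty=0$. The horizon is $\mathcal I=[0,T]$ or $\mathcal I=[0,\infty)$. The standard facts (F1)--(F4) are stated in Appendix II.

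\section{Preliminaries}

\subsection{The Plant}

Consider the It\^o system
\begin{equation}\label{eq:plant}
dx=\big(f(x)+g_1(x)w+g_2(x)\tilde u\big)dt+g_1(x)dW,
\end{equation}
where $\tilde u\in\R^m$ is the input delivered by the actuator, $w\in\R^r$ is a disturbance, $W$ is an $r$-dimensional Brownian motion, and $f,g_1,g_2$ are locally Lipschitz. The safe set $\setS\subset\R^n$ is open, so contact with its boundary is a violation. The initial state $x_0\in\setS$ is fixed. The nominal control $u_0(t,x)$ is Borel. Uniformly on bounded time intervals, it is locally Lipschitz in $x$ and bounded on $\setS$.

The following assumption holds throughout.

\begin{assumption}\label{as:noise}
On $\setS$, $g_2=g_1\Gamma$, where $\Gamma(x)\in\R^{r\times m}$ is Borel and bounded, and $\Gamma^\T\Gamma$ is uniformly positive definite.
\end{assumption}

For example, take $g_1=[\sqrt\varepsilon g_2,\ \hat g]$ with any $\varepsilon>0$ and any further channels $\hat g$, and $\Gamma=[I/\sqrt\varepsilon,\ 0]^\T$. We say that the noise is \emph{confined to the control directions} if $r=m$.

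Define the delivered override $y$ and the total input $\xi$ by
\begin{equation}\label{eq:xi}
y=\tilde u-u_0,\qquad \xi_t=W_t+\int_0^t(w+\Gamma y)\,ds.
\end{equation}
Then \eqref{eq:plant} becomes $dx=(f+g_2u_0)dt+g_1d\xi$. Hence $x$ is a causal functional of $\xi$ up to the time $\tau$ at which it leaves $\setS$ or explodes. After $\tau$ we set $\Gamma=\Gamma(x_0)$ and $u_0=0$.

A \emph{filter} is a progressively measurable functional $v(t,\xi)\in\R^m$. This is what we mean by full information. If $g_1$ has full column rank, the history of $x$ determines that of $\xi$, and filters are just causal state feedbacks.

\subsection{Optimal Safety Filters}

Let $P$ be Wiener measure on the paths $\xi$, with augmented filtration $(\F_t)$. It describes the unfiltered loop $y=0$, $w=0$. For processes on this space we use versions that are causal functionals of $\xi$.

\begin{definition}\label{def:adm}
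A filter $v$ is \emph{admissible} if there is a continuous nonnegative $P$-martingale $L$ with
\begin{equation}\label{eq:L}
L_0=1,\qquad dL=L(\Gamma v)^\T d\xi .
\end{equation}
We write $dQ=L_t\,dP$ on $\F_t$, denote the first zero of $L$ by $\zeta$, and set $v=0$ from $\zeta$ on.
\end{definition}

By (F2), admissibility means that the ideal loop $y=v$, $w=0$ has a weak solution of locally finite control energy, and $Q$ is its law. Before $\zeta$, $L$ is the stochastic exponential of $\int(\Gamma v)^\T d\xi$. Therefore $\|v\|_t<\infty$ for $t<\zeta$, and
\begin{equation}\label{eq:blow}
\|v\|_\zeta=\infty\quad P\text{-a.s. on }\{\zeta\in\mathcal I\}.
\end{equation}

Let $R(t,\xi)$ be progressively measurable, symmetric and positive definite, with $R$ and $R^{-1}$ uniformly bounded on bounded time intervals. Let $G_t(\xi)\in[0,\infty]$ be adapted and nondecreasing, with $G_t=\infty$ for $t\geq\tau$. The cost of an admissible filter is
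\begin{equation}\label{eq:cost}
J(v)=\sup_{t\in\mathcal I}\E_P[L_tC_t],\quad C_t=\int_0^t|v|_R^2ds+G_t .
\end{equation}
A filter of finite cost is almost surely safe in the ideal loop. The term $G$ may contain running costs, terminal costs and further hard constraints, and $R$ may contain a discount factor. The case $G_t=0$ for $t<\tau$ is the \emph{minimum-intervention problem}. Put $J^*=\inf_vJ(v)$.

\begin{lemma}\label{lem:exist}
If $J^*<\infty$, there is an optimal filter, and it is unique up to null sets.
\end{lemma}

The proof is in Appendix I. The next example shows that a CBF of relative degree one suffices for $J^*<\infty$. Section \ref{sec:law} gives a criterion that involves no relative degree.

\begin{example}
Let $\setS=\{h>0\}$ be bounded, with $h\in C^2$ and $L_{g_2}h\neq0$ on $\partial\setS$, and let $u_0$ be bounded. Take $v=k(L_{g_2}h)^\T/h$. The drift of $-\log h$ is at most $(c-k|L_{g_2}h|^2)/h^2$, with $c$ independent of $k$. For large $k$ this is at most $c'-|v|^2/(2k)$ on $\setS$. By localization, the loop is safe and $\E\|v\|_t^2\leq c''(1+t)$. Thus the minimum-intervention problem on $[0,\infty)$ with $R=e^{-\alpha t}I$, $\alpha>0$, has $J^*<\infty$, whatever unmatched channels $g_1$ contains.
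\end{example}

\subsection{Uncertain Actuators}

The filter commands $u=u_0+v$, and the plant receives $\tilde u$.

\begin{definition}\label{def:sol}
A \emph{solution} of the perturbed loop consists of a filtered probability space with a Brownian motion $W$, progressively measurable processes $\tilde u,w$, and a stopping time $\tau_e\in\mathcal I\cup\{\infty\}$ with the following property. With $y,\xi$ as in \eqref{eq:xi} and $v=v(t,\xi)$, the energy
\[
\mathcal E_t=\|v\|_t^2+\|y\|_t^2+\|w\|_t^2
\]
is finite for $t\in\mathcal I$, $t<\tau_e$, and tends to infinity as $t\uparrow\tau_e$ if $\tau_e<\infty$. A path is \emph{safe} if $\tau_e=\infty$ and $x(t)\in\setS$ for all $t\in\mathcal I$.
\end{definition}

Thus solutions are continued for as long as their energy is finite, and safety includes the absence of a control blow-up. The actuator and the disturbance may depend on the whole past, including the noise. For constant gains or linear actuators and deterministic bounded $w$, solutions exist: Girsanov's theorem gives consistent laws up to each energy level, and Kolmogorov's theorem joins them.

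\section{Converse Barrier Theorem}

The value function of \eqref{eq:cost} may be infinite on part of $\setS$, and it need not be smooth elsewhere. The next theorem replaces the Hamilton--Jacobi--Bellman equation.

\begin{theorem}\label{thm:conv}
Let $J^*<\infty$ and let $v$ be the optimal filter. There are a continuous adapted process $V$ and a locally square-integrable progressively measurable process $Z$ on $\mathcal I\cap[0,\zeta)$ such that, $P$-a.s.,
\begin{align}
&V_t=J^*+\int_0^t|v|_R^2ds+\int_0^tZ^\T d\xi\ \geq\ G_t,\label{eq:V}\\
&\Gamma^\T Z=-2Rv\quad\text{for almost every }t.\label{eq:foc}
\end{align}
If $\mathcal I=[0,T]$, then $V_T=G_T$ on $\{\zeta>T\}$.
\end{theorem}

\begin{remark}
The process $V$ is a barrier of reciprocal type, since it is finite only on safe histories. If $V_t=V(t,x_t)$ for a smooth function, then $Z=(L_{g_1}V)^\T$, and \eqref{eq:foc} reads $v=-\frac12R^{-1}(L_{g_2}V)^\T$.
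\end{remark}

\noindent\textbf{Proof of Theorem \ref{thm:conv}.}
\emph{Step 1: Constructing $V$.}
The process $L_sC_s$ is a nonnegative $P$-submartingale with expectations at most $J^*$. Hence
\[
U_t=\lim_{s\uparrow\sup\mathcal I}\E_P[L_sC_s\mid\F_t]
\]
is a martingale with $U_0=J^*$ and $U_t\geq L_tC_t$. For a finite horizon we take $s=T$ instead of the limit, so that $U_T=L_TC_T$. By (F1), $U$ is continuous and $dU=Y^\T d\xi$ for some $Y$.

On $[0,\zeta)$ put $N=U/L$. It\^o's formula gives
\begin{equation}\label{eq:N}
dN=Z^\T(d\xi-\Gamma v\,dt),\qquad Z=Y/L-N\Gamma v .
\end{equation}
Let $V_t=N_t-\int_0^t|v|_R^2ds$. Then $V_t\geq G_t$ at all rational times before $\zeta$, with equality at $T$ if $T<\zeta$. Since $V$ is continuous and $G$ is nondecreasing, the inequality holds at all times before $\zeta$.

\emph{Step 2: Perturbations that preserve the constraints.}
Let $\eta$ be the unit vector in the direction of $\Gamma^\T Z+2Rv$, and zero where this vector vanishes. Put
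\[
M_t=\int_0^t(\Gamma\eta)^\T(d\xi-\Gamma v\,ds).
\]
Fix $t_1\in\mathcal I$ and $k>0$. Let $\rho$ be the minimum of $t_1$ and the first time at which $|M_t|+\|Z\|_t+\|v\|_t=k$. By \eqref{eq:blow}, $\rho<\zeta$. For $|\lambda|\leq1$ define
\[
\Lambda_t=\exp\big(\lambda M_{t\wedge\rho}-\tfrac12\lambda^2\langle M\rangle_{t\wedge\rho}\big),\quad
v^\lambda=v+\lambda\eta\one_{[0,\rho]} .
\]
The product rule gives $d(L\Lambda)=L\Lambda(\Gamma v^\lambda)^\T d\xi$. Since $\Lambda$ is bounded, $L\Lambda$ is a martingale. So $v^\lambda$ is admissible, and its law has the same null sets as $Q$. Conditioning on $\F_\rho$ in \eqref{eq:cost} yields
\[
J(v^\lambda)=\E_Q\Big[\Lambda_\rho\Big(N_\rho+\int_0^\rho\big(2\lambda\eta^\T Rv+\lambda^2|\eta|_R^2\big)ds\Big)\Big].
\]

\emph{Step 3: Stationarity.}
The variable $N_\rho$ is $Q$-integrable. The other terms and their $\lambda$-derivatives are bounded, so we may differentiate under the expectation. Stopped at $\rho$, both $M$ and $N$ are square-integrable $Q$-martingales. Optimality at $\lambda=0$ gives
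\begin{align*}
0&=\E_Q\Big[M_\rho N_\rho+2\int_0^\rho\eta^\T Rv\,ds\Big]\\
&=\E_Q\int_0^\rho|\Gamma^\T Z+2Rv|\,ds .
\end{align*}
Since $L_\rho>0$, the last integral vanishes $P$-a.s. As $k\to\infty$, $\rho$ increases to $t_1\wedge\zeta$, which proves \eqref{eq:foc}. Substituting \eqref{eq:foc} into \eqref{eq:N} proves \eqref{eq:V}. \hfill$\Box$
\vskip5pt

The theorem is stated under $P$, but it carries over to every perturbed loop.

\begin{lemma}\label{lem:transfer}
Along any solution with the optimal filter, almost surely for all $t\in\mathcal I$ with $t<\tau_e$, we have $t<\zeta$, $x(t)\in\setS$ and $0\leq G_t\leq V_t<\infty$. Moreover, \eqref{eq:foc} holds and
\begin{equation}\label{eq:dV}
dV=\big(|v|_R^2-2v^\T Ry+Z^\T w\big)dt+Z^\T dW .
\end{equation}
If $\mathcal I=[0,T]$, then $V_T=G_T$ on $\{\tau_e=\infty\}$.
\end{lemma}

\noindent\textbf{Proof.}
Fix $t_1\in\mathcal I$, and let $\rho_k=t_1\wedge\inf\{t:\mathcal E_t\geq k\}$. Put
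\[
\xi^k_t=W_t+\int_0^{t\wedge\rho_k}(w+\Gamma y)\,ds .
\]
Its drift has bounded energy. By (F2), $\xi^k$ is a Brownian motion under an equivalent measure. Null sets and stochastic integrals are unaffected by this change of measure, so \eqref{eq:blow} and Theorem \ref{thm:conv} hold along $\xi^k$.

On $[0,\rho_k]$ we have $\xi^k=\xi$ and $\|v\|_{\rho_k}^2\leq k$. Thus $\rho_k<\zeta$, and \eqref{eq:V}, \eqref{eq:foc} hold on this interval. There $G_t<\infty$, so $t<\tau$. Substituting \eqref{eq:xi} and \eqref{eq:foc} into \eqref{eq:V} gives \eqref{eq:dV}. Finally, let $k$ and $t_1$ increase. \hfill$\Box$

\section{Gain and Phase Margins of Optimal Safety Filters}

The hypotheses of the main theorem concern the overall control $u=u_0+v$, as in \cite{lyu}.

\begin{theorem}\label{thm:margin}
Let Assumption \ref{as:noise} hold, let $J^*<\infty$, and consider any solution with the optimal filter. Suppose that, almost surely, for each $t_1\in\mathcal I$ there is a finite $K$ such that, for all $t\leq t_1$ with $t<\tau_e$,
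\begin{align}
&\|w\|_t\leq K,\qquad \|\tilde u\|_t\leq K(1+\|u\|_t),\label{eq:gain}\\
&\int_0^tu^\T R\tilde u\,ds\geq\frac12\int_0^t|u|_R^2ds-K(1+\|u\|_t).\label{eq:pass}
\end{align}
Then the solution is almost surely safe, and $G_t<\infty$ for all $t\in\mathcal I$. The number $K$ may depend on the path and is not known to the filter.
\end{theorem}

\noindent\textbf{Proof.}
By Lemma \ref{lem:transfer}, it suffices to show that $\{\tau_e\leq t_1\}$ is a null event. From $v=u-u_0$ and $y=\tilde u-u_0$,
\begin{equation}\label{eq:id}
|v|_R^2-2v^\T Ry=|u|_R^2-2u^\T R\tilde u+2u_0^\T R\tilde u-|u_0|_R^2 .
\end{equation}
Below, $t\leq t_1$, $t<\tau_e$, and $K_1,K_2$ are finite random numbers independent of $t$. By \eqref{eq:foc}, $|v|$ is at most a constant times $|Z|$. Since $x(t)\in\setS$, $u_0$ is bounded. Hence \eqref{eq:gain} gives
\begin{equation}\label{eq:energy}
\|u\|_t+\|\tilde u\|_t+\sqrt{\mathcal E_t}\leq K_1(1+\|Z\|_t).
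\end{equation}
Integrate \eqref{eq:dV} and use \eqref{eq:id}. Apply \eqref{eq:pass} to the first two terms on the right of \eqref{eq:id}, and the Cauchy--Schwarz inequality to $u_0^\T R\tilde u$ and $Z^\T w$. With \eqref{eq:energy}, this gives
\[
0\leq V_t\leq K_2(1+\|Z\|_t)+\int_0^tZ^\T dW .
\]
By (F3), the last integral equals $\beta(\|Z\|_t^2)$ for a Brownian motion $\beta$. On $\{\tau_e\leq t_1\}$ we have $\mathcal E_t\to\infty$ as $t\uparrow\tau_e$. By \eqref{eq:energy}, the continuous function $\|Z\|_t^2$ then takes every nonnegative value. On this event, therefore,
\[
\beta(a)\geq-K_2(1+\sqrt a)\quad\text{for all }a\geq0 .
\]
But $\liminf_{a\to\infty}\beta(a)/\sqrt a=-\infty$ almost surely. Hence the event is null. \hfill$\Box$
\vskip5pt

\begin{corollary}\label{cor:margin}
Let $J^*<\infty$, and let $w$ have finite energy on bounded intervals. The optimal filter is almost surely safe with each of the following actuators.
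\begin{itemize}
\item[(i)] \emph{Gains:} $\tilde u=\Sigma(t)u$, where $\Sigma$ is progressively measurable and bounded, and $R\Sigma+\Sigma^\T R\geq R$. This includes all scalar gains in $[1/2,\infty)$, and independent channel gains in this interval if $R$ is diagonal.
\item[(ii)] \emph{Sectors:} $\tilde u=\psi(t,u)$, where $u^\T R\psi\geq\frac12|u|_R^2$ and $|\psi|\leq\kappa|u|$ for some $\kappa$.
\item[(iii)] \emph{Dynamics:} $R=e^{-\alpha t}I$ with $\alpha\geq0$, and $\tilde u$ is the output of an exponentially stable finite-dimensional linear system with any initial state and $\Delta(j\omega)+\Delta(j\omega)^*\geq I$ for all $\omega$.
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.}
Condition \eqref{eq:gain} holds in all cases. In (i) and (ii), $u^\T R\tilde u\geq\frac12|u|_R^2$ pointwise. In (iii), put $S_t=\int_0^tu^\T(\tilde u-u/2)ds$. The zero-state response contributes a nonnegative term, by Parseval's identity and causality. The free response is square integrable. Hence $S_t\geq-K\|u\|_t$, and
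\[
\int_0^te^{-\alpha s}dS_s=e^{-\alpha t}S_t+\alpha\int_0^te^{-\alpha s}S_s\,ds\geq-K\|u\|_t .
\]
This is \eqref{eq:pass}. \hfill$\Box$
\vskip5pt

\begin{remark}
The half-plane $\operatorname{Re}\Delta\geq1/2$ is the classical one, and it meets the unit circle at $\pm60^\circ$. As for regulators, it excludes unmodeled strictly proper lags and pure delays. In ISSf terms, the violation is zero for every bounded $w$. This requires unbounded overrides, because a bounded one gives a law equivalent to $P$ on each $\F_t$ and cannot remove a risk of positive probability.
\end{remark}

The next example shows that the theorem fails for a filter optimized without noise.

\begin{example}\label{ex:det}
Let $\dot x=-1+\tilde u$, $u_0=0$ and $0<x_0<T$. The filter that minimizes $\|v\|_T^2$ subject to $x\geq0$ is
\[
v=\max\{0,\,1-x/(T-t)\}.
\]
With $\tilde u=\sigma v$ and $0<\sigma<1$, one finds $v(t)=v(0)(T/(T-t))^{1-\sigma}$. This exceeds one before time $T$, which means $x<0$. So no gain reduction is tolerated. Now add $\sqrt\varepsilon\,dW$ to the plant, take $\setS=(0,\infty)$ and optimize again. For every $\varepsilon>0$, Corollary \ref{cor:margin} gives the margin $[1/2,\infty)$.
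\end{example}

\section{Sharpness of the Gain Margin}

This section concerns the minimum-intervention problem on $[0,T]$. Let $p=P(\tau>T)$ be the safety probability of the unfiltered loop.

\subsection{Gains Below One Half}

\begin{theorem}\label{thm:sharp}
Let $J^*<\infty$ and $\gamma_1I\leq\Gamma R^{-1}\Gamma^\T\leq\gamma_2I$, with constants $0\leq\gamma_1\leq\gamma_2$. Consider the optimal filter, $w=0$, and a constant $\sigma<1/2$.
\begin{itemize}
\item[(i)] If $\tilde u=u_0+\sigma v$, then
\[
e^{-(1/2-\sigma)\gamma_2J^*}\leq\Pr(\text{safe})\leq e^{-(1/2-\sigma)\gamma_1J^*}.
\]
\item[(ii)] If $r=m$, $p<1$ and $\tilde u=\sigma u$, then $\Pr(\text{safe})<1$. Hence the set of constant gains on the overall control that give almost-sure safety is exactly $[1/2,\infty)$.
\end{itemize}
In both cases $V_t\to\infty$ as $t\uparrow\tau_e$ on almost every unsafe path.
\end{theorem}

\noindent\textbf{Proof.}
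(i) Put $\Pi=\Gamma R^{-1}\Gamma^\T$ and $\delta=1/2-\sigma$. By \eqref{eq:foc}, $|v|_R^2=\frac14Z^\T\Pi Z$, so \eqref{eq:dV} becomes
\[
dV=\tfrac\delta2Z^\T\Pi Z\,dt+Z^\T dW .
\]
For $\gamma>0$, the process $e^{-\delta\gamma V}$ takes values in $(0,1]$ and has drift
\[
\tfrac12\delta^2\gamma\,e^{-\delta\gamma V}Z^\T(\gamma I-\Pi)Z .
\]
For $\gamma=\gamma_2$ it is a bounded local submartingale, so it converges as $t\uparrow\tau_e\wedge T$.

On $\{\tau_e\leq T\}$ we have $\|Z\|_t\to\infty$ and $V_t\geq\beta(\|Z\|_t^2)$, with $\beta$ from (F3). Thus $\limsup V_t=\infty$, and the convergence just noted forces $V_t\to\infty$. On $\{\tau_e=\infty\}$ the path is safe and $V_T=G_T=0$. So for every $\gamma>0$, $e^{-\delta\gamma V}$ converges to the indicator of safety.

Localization and bounded convergence give the lower bound. For $\gamma=\gamma_1>0$ the process is a bounded local supermartingale, which gives the upper bound. For $\gamma_1=0$ that bound is trivial.

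(ii) Since $r=m$, we can take $\gamma_1>0$. Also $J^*>0$, since otherwise the optimal filter would be zero and $p=1$. Now $y=\sigma v+(\sigma-1)u_0$. The process
\[
W_t+(\sigma-1)\int_0^{t\wedge\tau_e}\Gamma u_0\,ds
\]
has bounded drift, so it is a Brownian motion under an equivalent measure. Under that measure we have a solution of the type in (i), which is unsafe with positive probability. Both claims follow by equivalence, and gains $\sigma\geq1/2$ are covered by Corollary \ref{cor:margin}. \hfill$\Box$

\subsection{An Exact Law for Isotropic Actuator Noise}\label{sec:law}

Let $g_1=\sqrt\varepsilon g_2$, $\Gamma=I/\sqrt\varepsilon$ and $R=I$. Let $\varphi(t,x)$ be the probability that the unfiltered loop started at $(t,x)$ stays in $\setS$ up to time $T$, so that $p=\varphi(0,x_0)$.

We recall the known solution \cite{fleming,follmer}. A filter of finite cost has $Q(\tau>T)=1$. By (F2) and Jensen's inequality,
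\[
J(v)=2\varepsilon\,\E_Q\log L_T\geq2\varepsilon\log(1/p).
\]
If $p>0$, equality holds for $Q=P(\cdot\mid\tau>T)$, which comes from an admissible filter by (F1). Its density is $L_t=\varphi(t,x_t)\one_{\{t<\tau\}}/p$. Thus $J^*<\infty$ if and only if $p>0$. Comparing \eqref{eq:L} with \eqref{eq:V} and \eqref{eq:foc} gives
\begin{equation}\label{eq:doob}
J^*=2\varepsilon\log(1/p),\qquad V_t=-2\varepsilon\log\varphi(t,x_t).
\end{equation}
Where $\varphi$ is smooth, the filter is the state feedback
\begin{equation}\label{eq:score}
v=\varepsilon\,g_2^\T\nabla\log\varphi .
\end{equation}

\begin{theorem}\label{thm:law}
In this setting let $p>0$, $w=0$ and $\tilde u=u_0+\sigma v$, with $v$ optimal and $\sigma\in\R$ constant. Put $\mu=2\sigma-1$. For all $\lambda\geq0$,
\begin{equation}\label{eq:laplace}
\E\big[e^{-\lambda\|v\|_T^2};\ \text{safe}\big]=p^{(\sqrt{\mu^2+8\varepsilon\lambda}-\mu)/2}.
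\end{equation}
In particular,
\[
\Pr(\text{safe})=\begin{cases}1,&\sigma\geq1/2,\\ p^{1-2\sigma},&\sigma<1/2.\end{cases}
\]
On almost every unsafe path, $\varphi(t,x(t))\to0$ as $t\uparrow\tau_e$.
\end{theorem}

\noindent\textbf{Proof.}
Here $Z=-2\sqrt\varepsilon v$. By \eqref{eq:dV} and (F3), $V_t=b(\|v\|_t^2)$, where
\[
b(a)=J^*-\mu a+2\sqrt\varepsilon\,\beta(a).
\]
Let $a^*\in[0,\infty]$ be the first zero of $b$. If $a^*$ is finite, then $b$ takes negative values immediately after it. Since $V\geq0$, it follows that $\|v\|_t^2\leq a^*$.

If $a^*<\infty$, the energy stays bounded and the path is safe. Then $V_T=0$, so $\|v\|_T^2=a^*$. If $a^*=\infty$, then $V_T=0$ is impossible and the path is unsafe. Now \eqref{eq:laplace} follows from (F4) and \eqref{eq:doob}. The last claim follows from Theorem \ref{thm:sharp} and \eqref{eq:doob}. \hfill$\Box$
\vskip5pt

\begin{remark}
The plant, the nominal controller, the safe set and the horizon enter \eqref{eq:laplace} only through $p$. The failure below $1/2$ also concerns the state, and not only the control energy. Since $\setS$ is open, $\varphi$ is lower semicontinuous on $[0,T]\times\setS$. An unsafe path therefore leaves every compact subset of $\{\varphi>0\}$, the region from which safety can be achieved at finite cost.
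\end{remark}

\section{Inverse Optimality and the Return Difference}

Inject a signal $d$ at the plant input, so that $y=v+d$. In a linear loop, the map from $d$ to $y$ is the inverse of the return difference, and Kalman's condition says that its gain is at most one. The same condition applies to safety filters.

\begin{theorem}\label{thm:kalman}
Let $\mathcal I=[0,T]$ and fix $R$. Let $v$ be admissible, with $Q(\tau>T)=1$ and $\E_Q\|v\|_T^2<\infty$. Consider the following statements.
\begin{itemize}
\item[(a)] The filter $v$ is optimal, with finite cost, for some $G$ of the kind allowed in \eqref{eq:cost}.
\item[(b)] There is $c<\infty$ such that every solution with $w=0$ satisfies, with $d=y-v$,
\begin{equation}\label{eq:rd}
\E\int_0^{\tau_e\wedge T}|y|_R^2dt\leq c+\E\int_0^{\tau_e\wedge T}|d|_R^2dt .
\end{equation}
\end{itemize}
Then (a) implies (b), with $c=J^*$. If $r=m$, then (b) implies (a).
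\end{theorem}

\noindent\textbf{Proof.}
\emph{Necessity.}
The drift in \eqref{eq:dV} equals $|d|_R^2-|y|_R^2$. Stop at $T$ or when $\mathcal E_t+\|Z\|_t^2$ reaches $k$, take expectations and use $V\geq0$. Monotone convergence as $k\to\infty$ gives \eqref{eq:rd}.

\emph{Sufficiency.}
Now $\Gamma$ is invertible. Put $\Xi=2\Gamma^{-\T}R$ and, for $t<\zeta$,
\[
X_t=\int_0^t(\Xi v)^\T d\xi-\int_0^t|v|_R^2ds .
\]
Let $y$ be an admissible filter whose law $Q'$ satisfies $Q'(\zeta>T)=1$. It defines a solution with $w=0$ and $\tau_e=\infty$. Under $Q'$,
\begin{equation}\label{eq:X}
X_T=\int_0^T\big(|y|_R^2-|d|_R^2\big)dt+\int_0^T(\Xi v)^\T dW .
\end{equation}
Taking $y=v$ shows that $X_T$ is $Q$-integrable, with mean $\E_Q\int_0^T|v|_R^2dt$.

Let $\Lambda$ be $\F_T$-measurable, bounded above and away from zero, with $\E_Q\Lambda=1$. By (F1), $Q'=\Lambda Q$ is the law of an admissible filter $y$. Like $Q$, it has finite entropy relative to $P$, so $\E_{Q'}\|y\|_T^2<\infty$ by (F2). Also $\E_{Q'}\|v\|_T^2<\infty$. Hence \eqref{eq:rd} and \eqref{eq:X} give $\E_Q[\Lambda X_T]\leq c$. Since $\Lambda$ is arbitrary, $X_T\leq c$ holds $Q$-a.s.

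For $t<T$, let $G_t=0$ before $\tau$ and $G_t=\infty$ from $\tau$ on. Let $G_T=c-X_T$ on $\{\zeta>T,\ \tau>T,\ X_T\leq c\}$, and $G_T=\infty$ elsewhere. Then $J(v)=c$.

Let $y$ be any admissible filter of finite cost, with law $Q'$. Then $Q'(\zeta>T)=1$, and \eqref{eq:X} gives
\begin{align*}
\int_0^T|y|_R^2dt+G_T&=c+\Theta-\int_0^T(\Xi y)^\T dW,\\
\Theta&=\int_0^T|d|_R^2dt+\int_0^T(\Xi d)^\T dW .
\end{align*}
The integral of $\Xi y$ has mean zero. So $\Theta$ is integrable and $J(y)=c+\E_{Q'}\Theta$. Choose $\kappa>0$ with $\kappa\,\Xi^\T\Xi\leq2R$. Then $e^{-\kappa\Theta}$ is at most the stochastic exponential of $-\kappa\int(\Xi d)^\T dW$, whose mean is at most one. Jensen's inequality gives $\E_{Q'}\Theta\geq0$. Hence $J(y)\geq J(v)$. \hfill$\Box$

\section{Gain Margins under Zero Noise}

For a class of convex problems, the noise can be treated as a design parameter. Consider the deterministic plant
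\begin{equation}\label{eq:lin}
\dot x=Ax+B(\tilde u+w).
\end{equation}
Choose $\varepsilon>0$, and define $\varphi$ as in Section \ref{sec:law}, with $f=Ax$ and $g_2=B$. Put
\[
\mathcal D=\{(t,x)\in[0,T)\times\setS:\varphi(t,x)>0\}.
\]

\begin{theorem}\label{thm:det}
Let $(A,B)$ be controllable, $u_0$ time-invariant and affine in $x$, and $\setS$ bounded and convex. Suppose that each boundary point has a supporting hyperplane whose normal $\nu$ satisfies $\nu^\T B\neq0$ or $\nu^\T AB\neq0$.
\begin{itemize}
\item[(i)] The filter \eqref{eq:score} is smooth on $\mathcal D$. Moreover, $(0,x_0)\in\mathcal D$ if and only if some square-integrable input keeps \eqref{eq:lin}, with $w=0$, in $\setS$ on $[0,T]$.
\item[(ii)] Let a trajectory of \eqref{eq:lin} with this filter lie in $\mathcal D$ on $[0,t_e)$, where $t_e<T$. Suppose that \eqref{eq:gain} and \eqref{eq:pass} hold on $[0,t_e)$ with one constant $K$, with $R=I$, and with $1/2$ replaced by some $\sigma_0>1/2$. Then $(t,x(t))$ converges to a point of $\mathcal D$ as $t\uparrow t_e$.
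\end{itemize}
In particular, for every constant gain $\sigma>1/2$ on the overall control and every square-integrable $w$, the trajectory from $(0,x_0)\in\mathcal D$ exists and stays in $\setS$ on $[0,T)$.
\end{theorem}

\noindent\textbf{Proof.}
(i) Controllability gives the parabolic H\"ormander condition. Under this condition the survival probability $\varphi$ is smooth on $[0,T)\times\setS$ and solves the backward Kolmogorov equation there; see \cite{foldes}.

The state path depends continuously on $\xi$ in the uniform norm, so the safe paths $\xi$ form an open set. An open set has positive Wiener measure if and only if it contains a path with square-integrable derivative. Such paths correspond to square-integrable inputs.

(ii) The set of pairs $(x,\xi)$ that give a safe path from time $t$ is convex, and Wiener measure is log-concave \cite{borell}. Hence $V=-2\varepsilon\log\varphi\geq0$ is convex in $x$. On $\mathcal D$ we have $B^\T\nabla V=-2v$, and the Kolmogorov equation becomes
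\[
\partial_tV+\nabla V^\T(Ax+Bu_0)=|v|^2-\tfrac\varepsilon2\operatorname{tr}(B^\T\nabla^2V\,B).
\]
By convexity, $\dot V\leq|v|^2-2v^\T(y+w)$ along \eqref{eq:lin}. With \eqref{eq:id} and the hypotheses, this gives
\[
V(t,x(t))+(2\sigma_0-1)\|u\|_t^2\leq K_1(1+\|u\|_t)
\]
for some $K_1$. So $V$, $\|u\|_t$ and $\|\tilde u\|_t$ are bounded. Hence $x(t)$ has a limit $\bar x$, and $\varphi(t,x(t))$ is bounded away from zero. If $\bar x\in\setS$, continuity gives $(t_e,\bar x)\in\mathcal D$.

Suppose that $\bar x\in\partial\setS$. Choose $\nu$ as in the hypothesis, with $\nu^\T(x-\bar x)>0$ on $\setS$. Let $\hat x_s$ be the noisy unfiltered process started at $\bar x$.

Case I: $\nu^\T B\neq0$. As $s\downarrow0$, $s^{-1/2}\nu^\T(\hat x_s-\bar x)$ converges in law to a centered nondegenerate Gaussian variable.

Case II: $\nu^\T B=0$. The function $\nu^\T(x(t)-\bar x)$ is positive and tends to zero, and its derivative tends to $\nu^\T A\bar x$. Thus $\nu^\T A\bar x\leq0$, and
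\[
\nu^\T(\hat x_s-\bar x)\leq\int_0^s\nu^\T A(\hat x_{s'}-\bar x)\,ds' .
\]
Since $\nu^\T AB\neq0$, the right side multiplied by $s^{-3/2}$ converges in law to a centered nondegenerate Gaussian variable.

In both cases, Blumenthal's zero-one law shows that $\nu^\T(\hat x_s-\bar x)$ is almost surely negative at arbitrarily small times. The processes started at $x(t)$ with the same noise converge uniformly to $\hat x$ as $t\uparrow t_e$. Since $T-t_e>0$, it follows that $\varphi(t,x(t))\to0$, a contradiction.

The last assertion follows from (ii) and local existence of solutions in $\mathcal D$. \hfill$\Box$

\section{Conclusion}

When the control directions carry noise and safety is achievable at finite expected cost, the optimal safety filter has the classical margins on its overall control. No sign condition on the drift or the nominal controller, and no redesign, is needed. For finite-horizon minimum intervention with noise confined to the control directions, the threshold $1/2$ is exact whenever a filter is needed. The results do not give a uniform distance from the boundary, and they do not cover input bounds or output feedback. Apart from Theorem \ref{thm:det}, they do not cover errors in the noise intensity.

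\section*{Appendix I: Proof of Lemma \ref{lem:exist}}

We use the convexity of the set of densities, as in \cite{benes}. Describe an admissible filter by $L$ and $H=Lv$, so that $dL=(\Gamma H)^\T d\xi$. These pairs form a convex set. Moreover,
\[
J_t:=\E_P[L_tC_t]=\E_P\int_0^t\frac{|H|_R^2}{L}\one_{\{L>0\}}ds+\E_P[L_tG_t]
\]
is convex in $(L,H)$ and nondecreasing in $t$.

Take a minimizing sequence $(L^k,H^k)$. By (F2), $\E_P[L^k_t\log L^k_t]$ is bounded in $k$ for each $t$. So $(L^k_t)_k$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1$ at $T$, or at every integer time if the horizon is infinite. The limits determine a nonnegative martingale $L$ with $L_0=1$.

By Mazur's lemma and the martingale property, we may replace the sequence by convex combinations of its tails such that $L_t^k\to L_t$ in $L^1$ for every $t$. The new sequence is still minimizing. By Doob's inequality, the convergence is locally uniform in probability.

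By (F1), $dL=Y^\T d\xi$ and $\|\Gamma H^k-Y\|_t\to0$ in probability. Along a subsequence, $L^k\to L$ locally uniformly a.s., and $\Gamma H^k\to Y$ almost everywhere. Since $\Gamma$ is injective, $H^k\to H$ with $Y=\Gamma H$. A nonnegative martingale stays at zero, so $H=0$ almost everywhere on $\{L=0\}$. Hence $v=(H/L)\one_{\{L>0\}}$ is admissible. Fatou's lemma gives $J_t\leq J^*$ for every $t$, so $v$ is optimal.

If $(L^1,v^1)$ and $(L^2,v^2)$ are both optimal, the average of the corresponding pairs $(L^i,H^i)$ satisfies
\[
J_t\leq J^*-\E_P\int_0^t\frac{L^1L^2|v^1-v^2|_R^2}{2(L^1+L^2)}\,ds,
\]
with $0/0=0$. Its cost is at least $J^*$, so the integral vanishes for all $t$. Thus $v^1=v^2$ until one of the densities reaches zero, and hence $L^1=L^2$. \hfill$\Box$

\section*{Appendix II: Facts from Stochastic Calculus}

\noindent\textbf{(F1)} \cite[Chs.~IV, V]{ry}. Every $(P,\F_t)$-martingale has a continuous version of the form $c+\int Y^\T d\xi$, with $\|Y\|_t<\infty$ a.s. If continuous local martingales tend to zero locally uniformly in probability, their quadratic variations tend to zero in probability.

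\vskip3pt
\noindent\textbf{(F2)} \cite[Chs.~6, 7]{ls}, \cite{follmer}. If $\|\theta\|_t$ is bounded by a constant, then $W+\int\theta\,ds$ is a Brownian motion on $[0,t]$ under an equivalent measure. For a causal functional $\theta$, a law $Q$ makes $\xi-\int\theta\,ds$ a Brownian motion, with $\|\theta\|_t<\infty$ $Q$-a.s., if and only if $Q$ has a $P$-density process with $dL=L\theta^\T d\xi$. In that case $\E_Q\log L_t=\frac12\E_Q\|\theta\|_t^2$, where both sides may be infinite.

\vskip3pt
\noindent\textbf{(F3)} \cite[Chs.~II, V]{ry}. If $\|Z\|_t<\infty$ for $t<\tau_e$, then on an extension of the probability space there is a standard Brownian motion $\beta$ with $\int_0^tZ^\T dW=\beta(\|Z\|_t^2)$ for $t<\tau_e$. By the law of the iterated logarithm, $\beta(a)/\sqrt a$ almost surely has lower limit $-\infty$ and upper limit $+\infty$ as $a\to\infty$.

\vskip3pt
\noindent\textbf{(F4)} \cite[Sec.~3.5]{ks}. Let $b_0\geq0$ and $s>0$. The first zero $a^*$ of $b_0-\mu a+s\beta(a)$ satisfies, for $\lambda\geq0$,
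\[
\E[e^{-\lambda a^*};a^*<\infty]=\exp\Big(-\frac{b_0}{s^2}\big(\sqrt{\mu^2+2\lambda s^2}-\mu\big)\Big).
\]

\end{document}
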